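\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Over-Relaxed Kaczmarz Is Optimal for Online Ranking]{Over-Relaxed Kaczmarz Is Optimal for Online Rank Aggregation from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the randomized Kaczmarz method for ranking $n$ items from a stream of consistent, uniformly random pairwise comparisons. The method stores one score per item and changes at most two scores per comparison. Its published running time bound is $n^{O(n^2)}$. We prove that, for every relaxation parameter $\omega\in(1,2)$ and almost every initial iterate, it finds the exact ranking within $(1+o(1))\binom n2\log n$ comparisons. No algorithm has a better leading constant, even with unlimited memory. We also prove that every $\omega\in(0,2)$ removes long inversions at the optimal rate up to logarithmic factors, including with partial or non-redundant observations. These guarantees depend on the randomness of the iteration: full gradient descent on the same loss can return the reversed ranking forever.
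\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ items must be ranked from comparisons of the form ``$i$ is below $j$'', which arrive one at a time and which the ranker cannot choose. Match results and logs of user preferences are data of this kind. When $n$ is large, it is attractive to keep one score per item, adjust the two scores involved in each comparison, and then discard the comparison.

Jarman, Kassab, Needell and Sietsema \cite{JKNS} proposed doing this with the Kaczmarz method for linear inequalities, a form of stochastic gradient descent (SGD). A ranking requires strict inequalities, so their method, KaczRank, must step past each violated constraint. They describe two ways to do so, a slack $\varepsilon>0$ and a relaxation parameter $\omega\in(1,2)$, and regard the two as interchangeable. With $N=\binom n2$, their bound on the expected number of iterations, stated for the slack version, is $(N+1)N^N$. Their experiments suggest polynomial growth. They also observe that about $N\log n$ random comparisons are needed before the data determine the ranking at all.

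This leaves open how much data is wasted by discarding each comparison after one gradient step. We show that, for the relaxed method and to leading order, none is.

\subsection{Contribution and Organization}
Section~\ref{sec:background} sets up the problem, reviews earlier work, and gives a lower bound for all algorithms. Section~\ref{sec:main} contains our two main results, which under uniform sampling read as follows.
\begin{itemize}
\item For every $\omega\in(1,2)$, the method terminates after at most $N(\log n+O(\log\log n))$ comparisons in expectation (Theorem~\ref{thm:exact}). The leading term matches the lower bound.
\item For every $\omega\in(0,2)$ and every $k$ above a constant, all inversions between items at least $k$ ranks apart disappear after $(N/k)\log n\cdot(\log k)^{O(1)}$ comparisons (Theorem~\ref{thm:approx}). One run achieves this for all $k$, with no step size schedule.
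\end{itemize}
Both theorems allow non-uniform sampling. Section~\ref{sec:partial} treats partial and non-redundant observations. Section~\ref{sec:role} shows that the $\log\log n$ term cannot be removed in general, that slack and relaxation are not equivalent, and that full gradient descent fails.

\section{Problem Formulation and Background}\label{sec:background}

The method does not use the names of the items, so in its analysis we label them $1,\dots,n$ from left to right in their true order. A comparison is a pair $i<j$, or equivalently the vector $\varphi=e_i-e_j$. We seek $x\in\mathbb R^n$ with $x_1<\dots<x_n$. An \emph{inversion} of $x$ is a pair $i<j$ with $x_i>x_j$, and its \emph{length} is $j-i$. A vector without inversions is \emph{sorted}. When there are no ties, the number of inversions is the Kendall tau distance to the true ranking. As in \cite{JKNS}, the \emph{$k$-distance} counts the items placed more than $k$ positions from their true rank.

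Sampling is \emph{$(p,\Lambda)$-balanced} if the comparisons are i.i.d.\ and every pair has probability in $[p,\Lambda p]$. Uniform sampling is the case $p=1/N$, $\Lambda=1$. Logarithms are natural unless marked, and intervals of items are sets of consecutive integers. The positive constants $c,C$ depend only on $\omega$ and $\Lambda$, and may change from line to line.

\subsection{Kaczmarz for Feasibility}
The relaxation method for linear inequalities is due to Agmon \cite{Agmon} and to Motzkin and Schoenberg \cite{MS}. The latter proved finite termination on full-dimensional polyhedra for reflections, that is, for $\omega=2$. When $\omega<2$ the iterates may converge to the boundary without ever becoming feasible. Goffin \cite{Goffin80} obtained termination for a range of $\omega$ that depends on the geometry of the system, and showed in \cite{Goffin82} that the method is not polynomial in general.

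Random row selection gives linear convergence for equations \cite{SV} and inequalities \cite{LL,DHN}. Such results control the distance to the feasible set. They do not control a ranking, because the cone $x_1\le\dots\le x_n$ contains the constant vectors, and every ranking occurs arbitrarily close to these. The main task below is to prevent groups of scores from collapsing to a common value.

\subsection{Rank Aggregation and Sorting}
Apart from \cite{JKNS}, the closest work concerns the endpoint $\omega=2$, where an update swaps two scores. This random sorter is known to take $\Theta(n^2\log n)$ steps \cite{GHR,OT}, and the leading constant follows readily from \cite[Proposition~4.3]{OT}. Like Olesker-Taylor \cite{OT}, we treat one cut of the ranking at a time and pass through halving length scales. The proofs for swaps use that the number of inversions decreases, or that thresholding the scores commutes with the updates. Both properties fail for $\omega<2$, where a single update can create order $n$ inversions.

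For $\omega\in(1,2)$ the update is the collision rule for inelastic particles with restitution coefficient $\omega-1$. Failure to terminate then corresponds to \emph{inelastic collapse} \cite{MY}, and we use the three-particle example of \cite{MY} in Section~\ref{sec:role}.

For approximate ranking, Radinsky and Ailon \cite{RA} give sample bounds from learning theory. Mao, Weed and Rigollet \cite{MWR} give a multistage algorithm with maximum displacement $O((n^2/T)\log n\log\log n)$ from $T$ comparisons drawn with replacement. Their algorithm tolerates noise and loses fewer logarithms than Theorem~\ref{thm:approx}. The point of that theorem is that plain SGD already has the optimal polynomial rate, and it is also the key step towards exact recovery.

\subsection{Necessary Pairwise Comparisons}
The following coupon collector bound extends the observation in \cite{JKNS} that all neighbouring pairs must be seen.

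\begin{proposition}\label{prop:lower}
Let the true ranking be uniformly random, let $k\ge0$ with $4k+2\le n$, and draw $T$ uniform comparisons. Any estimator has $k$-distance zero with probability at most $6/\mu$, where
\[
\mu=\Big\lfloor\frac n{4k+2}\Big\rfloor\Big(1-\frac{4k+1}N\Big)^T .
\]
\end{proposition}

\begin{proof}
Divide the ranks into consecutive blocks of size $4k+2$ and a remainder, and reveal which items belong to each. In each full block, mark the item whose name comes first. Let $U$ count the marked items that were not compared with any item of their own block. Then $\E U=\mu$, and the indicators are negatively correlated, so $\operatorname{Var}U\le\mu$.

The posterior is uniform on the consistent rankings. Under it, these $U$ items have independent uniform positions in their blocks, and each is placed to within $k$ with probability at most $1/2$. By Chebyshev's inequality the success probability is at most $\E2^{-U}\le4/\mu+2^{-\mu/2}\le6/\mu$.
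\end{proof}

Thus exact recovery needs $N\log n-O(N)$ comparisons, and zero $k$-distance needs $\Omega((N/k)\log n)$ for $1\le k\le n^{0.99}$.

\section{Relaxed KaczRank: Method and Theoretical Guarantees}\label{sec:main}

Algorithm~\ref{alg} is the relaxed method of \cite[Section~5.1]{JKNS}. It is SGD with step size $\theta=\omega/2$ on the losses $\frac12(x_i-x_j)_+^2$.

\begin{algorithm}
\caption{Relaxed KaczRank \cite{JKNS}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} initial iterate $x^0$, parameter $\omega$, comparisons $\varphi^1,\dots,\varphi^T$
\For{$t=1,\dots,T$}
\State $x^t=x^{t-1}-\frac\omega2\,\langle\varphi^t,x^{t-1}\rangle_+\,\varphi^t$
\EndFor
\State \Return $\operatorname{ranking}(x^T)$
\end{algorithmic}
\end{algorithm}

Let $\tau$ be the first iteration at which the iterate is sorted. It does not change afterwards. Call $x^0$ \emph{generic} if no sequence of comparisons leads to a tie. For $\omega\ne1$, almost every $x^0$ is generic: an update is a linear map of determinant $1-\omega$, so ties arise only from a countable union of hyperplanes. For generic $x^0$, the iterate $x^\tau$ gives the true ranking.

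\begin{theorem}\label{thm:exact}
Let $\omega\in(1,2)$ and let the sampling be $(p,\Lambda)$-balanced. For all $n\ge3$, $x^0\in\mathbb R^n$ and integers $T\ge0$,
\[
\PP(\tau>T)\le Cn(1+pT)^Ce^{-pT},\qquad \E\tau\le\frac{\log n+C\log\log n}{p}.
\]
\end{theorem}

Suppose the sampling is uniform and $x^0$ has i.i.d.\ coordinates with a density. The law of $\tau$ then does not depend on the true ranking, so Theorem~\ref{thm:exact} and Proposition~\ref{prop:lower} give
\[
\frac{\tau}{N\log n}\longrightarrow1\quad\text{in probability, for every fixed }\omega\in(1,2).
\]

\begin{theorem}\label{thm:approx}
Let $\omega\in(0,2)$ and let the sampling be $(p,\Lambda)$-balanced. There is $k_0=k_0(\omega,\Lambda)$ such that the following holds for all $n$, $x^0$, $T$ and $k\ge k_0$. The probability that a given item lies in an inversion of length at least $k$ in some $x^t$ with $t\ge T$ is at most
\[
8\exp\Big(-\frac{c\,pTk}{\log^{15}k}\Big).
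\]
For generic $x^0$, the expected $k$-distance of $x^T$ is at most $n$ times this bound.
\end{theorem}

The proofs compare two speeds. The overlap between the scores on the two sides of a stretch of $d$ items shrinks at a rate of order $d$. A low score near the left edge of the unresolved region decays much more slowly, since few items can raise it. The same holds for a high score near the right edge. Random sampling creates such a pair of scores, and one of them outlasts the overlap and forces its edge inwards. This removes long inversions and leaves blocks of bounded size. In such a block some single comparison always makes definite progress, which gives the sharp exponent $pT$.

\subsection{Separation and Continuous Time}
A comparison $i<j$ replaces $x_i,x_j$ by
\begin{equation}\label{eq:update}
x_i'=\min\{x_i,(1-\theta)x_i+\theta x_j\},\qquad x_j'=\max\{x_j,\theta x_i+(1-\theta)x_j\}.
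\end{equation}
The new scores lie between the old ones and have the same sum. A score can be raised only by an item on its left, and lowered only by an item on its right. Hence, for convex nondecreasing $f$,
\begin{equation}\label{eq:mono}
\sum_{i\le u}f(x_i)\quad\text{and}\quad\sum_{j\ge v}f(-x_j)\quad\text{never increase.}
\end{equation}
The dynamics respect increasing affine maps of the scores, and the mirror symmetry $x_i\mapsto-x_{n+1-i}$.

For integers $u<v$ put
\[
B_u=\max_{i\le u}x_i,\qquad A_v=\min_{j\ge v}x_j,
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Then $B_u$ never increases and $A_v$ never decreases. We call $(u,v)$ \emph{separated} if $B_u\le A_v$. Separation is permanent, and passes to every $(u',v')$ with $u'\le u$ and $v'\ge v$. The \emph{cut} $u$ is \emph{settled} if $(u,u+1)$ is separated. If $(u,v)$ is not separated, its \emph{window} is $[l,r]\supseteq[u,v]$, where
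\[
l=\min\{i:B_i>A_v\},\qquad r=\max\{j:A_j<B_u\}.
\]
The window can only shrink.

We work in continuous time. The pair $\{i,j\}$ is compared at a bounded rate $\lambda_{ij}=\lambda_{ji}$, which may depend on the past, and $\lambda_{ii}=0$. The rates are \emph{regular above $z_0$} if at all times, for every item $i$ and every interval $I\subseteq[n]$ with $|I|\ge z_0$,
\begin{equation}\label{eq:regular}
\sum_{j\in I}\lambda_{ij}\le\Lambda|I|,\qquad \#\{j\in I\setminus\{i\}:\lambda_{ij}<1\}\le|I|/10 .
\end{equation}
Balanced sampling run at total rate $1/p$ has independent Poisson clocks with rates in $[1,\Lambda]$, and is regular above $1$. The general case is needed only in Section~\ref{sec:partial}. Our estimates are uniform in the initial vector and the rates, so they may be applied afresh at any stopping time.

We use three standard facts about a family of comparisons with total rate at most $\beta$.
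\begin{enumerate}
\item[(F1)] Its number of occurrences by time $t$ is stochastically at most Poisson$(\beta t)$.
\item[(F2)] Suppose a subfamily, which may depend on the state, has rate at least $\alpha$ until the family first occurs. With probability at least $\alpha te^{-\beta t}$, the first occurrence comes by time $t$ and belongs to the subfamily.
\item[(F3)] Suppose an event determined by time $t$ has probability $q$ when the rates of the family are set to zero. Under the original rates, with probability at least $qe^{-\beta t}$, the event holds and the family does not occur by time $t$.
\end{enumerate}
Here (F2) follows by integrating $\alpha e^{-\beta s}$ over $[0,t]$. For (F3), the likelihood ratio on paths avoiding the family is at least $e^{-\beta t}$.

\subsection{Removing Long Inversions}
In this subsection $\omega\in(0,2)$ and the rates are regular above $z_0$. We begin with the decay of the overlap
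\[
\Psi_{u,v}=\sum_{i\le u}\sum_{j\ge v}(x_i-x_j)_+\ \ge\ B_u-A_v .
\]

\begin{lemma}\label{lem:contract}
Let $I$ be an interval of items strictly between $u$ and $v$, with $|I|\ge z_0$. Then $\E\Psi_{u,v}(t)\le e^{-\theta|I|t/2}\,\Psi_{u,v}(0)$.
\end{lemma}

\begin{proof}
By convexity, a comparison within $[1,u]$ or within $[v,n]$ does not increase $\Psi_{u,v}$. Any other comparison increases none of its terms.

Fix a term $\Delta=(x_i-x_j)_+$ and an item $m\in I$. The comparisons $(i,m)$ and $(m,j)$ would reduce this term by $\min\{\Delta,\theta(x_i-x_m)_+\}$ and $\min\{\Delta,\theta(x_m-x_j)_+\}$ respectively. These amounts add up to at least $\theta\Delta$. By \eqref{eq:regular}, both comparisons have rate at least $1$ for more than half of the items $m\in I$. So the drift of $\Psi_{u,v}$ is at most $-\theta|I|\Psi_{u,v}/2$.
\end{proof}

For an integer $d\ge d_0$, where $d_0=d_0(\omega,\Lambda)$ is sufficiently large, set
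\[
h=\lceil\log_2d\rceil,\qquad z=z(d)=\lfloor d/h^4\rfloor,\qquad w=(2h-1)z .
\]
Then $d/(2h^3)\le w\le2d/h^3$ and $z(2d)\ge z(d)\ge1$. The next lemma is the core of the argument.

\begin{lemma}\label{lem:round}
Let $d\ge d_0$, $z\ge z_0$ and $v=u+2d$. Suppose that at time $0$ the pair $(u-d,v+d)$ is not separated, and that the window $W=[l,r]$ of $(u,v)$ has at most $18d$ items. With probability at least $ch^{-6}$, one of the pairs $(l+z-1,v)$ and $(u,r-z+1)$ is separated by time $Ch^5/d$.
\end{lemma}

\begin{proof}
Keep $l,r,W$ at their initial values, and normalize so that initially $A_v=0$ and $B_u=1$. At all times,
\begin{equation}\label{eq:box}
x_i\le0\ \ (i<l),\qquad x_i\le1\ \ (i\le u),\qquad x_j\ge0\ \ (j\ge v),\qquad x_j\ge1\ \ (j>r).
\end{equation}
In particular, an item of $W$ with score in $[0,1]$ forms no inversion with an item outside $W$.

By hypothesis $l\le u-d$ and $r\ge v+d$. So $F=[l,l+w-1]$ lies to the left of $u$, and $F'=[r-w+1,r]$ lies to the right of $v$. Divide $F$ from right to left into intervals $F_1,\dots,F_h$, where $|F_1|=hz\ge w/2$ and the others have length $z$. Thus $F_h=[l,l+z-1]$. Divide $F'$ into the mirror images $F_1',\dots,F_h'$.

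Choose $i^*\le u$ with initial score $1$ and $j^*\ge v$ with initial score $0$. Both lie in $W$. Call a comparison \emph{special} if it involves $i^*$ or $j^*$ and a second item of $W$. Special comparisons have total rate at most $36\Lambda d$. Until one occurs, $i^*$ and $j^*$ take part in no update. We proceed in four steps, each conditional on the success of the earlier ones.

\smallskip\noindent\emph{Step 1: Reducing the overlap of $F$ and $F'$.}
Put $G=F\setminus\{i^*\}$, $G'=F'\setminus\{j^*\}$ and
\[
\Psi'=\sum_{i\in G}\sum_{j\in G'}(x_i-x_j)_+\le w^2 .
\]
By \eqref{eq:box}, this is $\Psi_{l+w-1,\,r-w+1}$ with the items $i^*,j^*$ omitted. If the special rates are set to zero, these two items are inert, and the proof of Lemma~\ref{lem:contract} with $I=[u+1,v-1]$ gives $\E\Psi'(t)\le w^2e^{-\theta dt/2}$. Apply Markov's inequality and (F3) at a time $C/d$. With probability at least $c$, no special comparison has occurred and $\sqrt{\Psi'}\le\theta w/32$.

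Let $f(\xi)=\#\{i\in G:x_i>\xi\}$ and $g(\xi)=\#\{j\in G':x_j<\xi\}$, so that $\Psi'=\int_0^1fg$. Since $f$ is nonincreasing and $g$ is nondecreasing, there is $\mu\in[0,1]$ with $f\ge g$ on $(0,\mu)$ and $f\le g$ on $(\mu,1)$. Both $\int_\mu^1f$ and $\int_0^\mu g$ are then at most $\int_0^1\sqrt{fg}\le\sqrt{\Psi'}$. That is,
\begin{equation}\label{eq:mass}
\sum_{i\in G}(x_i-\mu)_+\le\frac{\theta w}{32},\qquad\sum_{j\in G'}(\mu-x_j)_+\le\frac{\theta w}{32}.
\end{equation}
By \eqref{eq:mono} and \eqref{eq:box}, the first bound persists until $i^*$ takes part in an update. The second persists until $j^*$ takes part in an update with an item of $[r-w+1,n]$.

\smallskip\noindent\emph{Step 2: Creating a low score and a high score.}
Put $\gamma=\theta/4$ and $\nu=(1-\theta)\mu+\theta/2$, so that $\gamma\le\nu\le1-\gamma$. By \eqref{eq:mass}, at most $w/8$ items of $G$ have score above $\mu+\gamma$. So $j^*$ is compared with items $y\in F_1\cap G$ satisfying $x_y\le\mu+\gamma$ at total rate at least $0.9|F_1|-w/8-1\ge w/4$. By (F2), with probability at least $cw/d$, the first special comparison is of this kind and comes within time $1/d$. After it,
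\[
x_y\le(1-\theta)(\mu+\gamma)\le\nu-\gamma .
\]
This bound persists until $y$ is compared with an item of $F$, because items to the left of $l$ cannot raise $x_y$ above $0$.

The score of $j^*$ is still in $[0,1]$. Hence, until the next special comparison, $x_{i^*}=1$ and the second bound in \eqref{eq:mass} holds. Apply (F2) to the family of special comparisons together with the comparisons between $y$ and $F$. With probability at least $cw/d$, its next occurrence comes within time $1/d$ and pairs $i^*$ with some $y'\in F_1'\cap G'$ satisfying $x_{y'}\ge\mu-\gamma$. Afterwards $x_{y'}\ge\theta+(1-\theta)(\mu-\gamma)$, and so
\begin{equation}\label{eq:seeds}
x_y\le\nu-\gamma,\qquad x_{y'}\ge\nu+\gamma .
\end{equation}
This step succeeds with probability at least $c(w/d)^2\ge ch^{-6}$.

\smallskip\noindent\emph{Step 3: Waiting for the overlap to shrink.}
Let
\[
\kappa=\min\{\theta,1-\theta\},\qquad H=\lceil480\Lambda h^2\rceil,\qquad\eta=\gamma\kappa^{(H+1)h}\ge e^{-Ch^3}.
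\]
Wait for a time $C_1h^3/d$. By \eqref{eq:box}, $\Psi_{u,v}\le(18d)^2$ at the start. For $C_1=C_1(\omega,\Lambda)$ large enough, Lemma~\ref{lem:contract} and Markov's inequality give $B_u-A_v\le\eta$ at the end, except with probability $e^{-h^3}$. By (F1), with probability at least $e^{-4\Lambda C_1}$, no comparison between $y$ and $F$ or between $y'$ and $F'$ occurs in this time. In that case \eqref{eq:seeds} still holds. For $d_0$ large, both events hold with probability at least $c$.

Let $a$ and $b$ be the values of $A_v$ and $B_u$ at this moment. If $b\le a$, then $(u,v)$ is separated and we are done. Otherwise $b\ge\nu$ or $a\le\nu$. We assume $b\ge\nu$ and separate $(l+z-1,v)$. In the other case the mirror argument, with $y'$ and $F'$, separates $(u,r-z+1)$.

\smallskip\noindent\emph{Step 4: Spreading the low score.}
From now on all scores in $F$ are at most $b$. Define the \emph{depth} of $i\in F$ as $\delta_i=\min\{b-x_i,\gamma\}$. By \eqref{eq:seeds}, $\delta_y=\gamma$. Items to the left of $l$ have scores at most $0\le b-\gamma$, so a comparison with an item outside $F$ never reduces a depth. By \eqref{eq:update}, a comparison $i<j$ within $F$ gives
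\begin{equation}\label{eq:depth}
\delta_i'\ge\max\{\delta_i,\kappa\delta_j\},\qquad\delta_j'\ge\kappa\delta_j .
\end{equation}

We build sets $S_m\subseteq F_m$ one after another, starting from $S_1=\{y\}$. For $m\le h-2$, once $S_m$ is complete, let $S_{m+1}$ consist of the next $\min\{2^m,\lceil z/2\rceil\}$ distinct items of $F_{m+1}$ to be compared with an item of $S_m$. By \eqref{eq:regular}, new members arrive at rate at least $0.4z|S_m|$. Since $|S_{m+1}|\le2|S_m|$, this takes expected time at most $5/z$.

We have $|S_{h-1}|=\lceil z/2\rceil$, so each item of $F_h$ is compared with $S_{h-1}$ at rate at least $0.4z$. Wait until this has happened to all of them, and put $S_h=F_h$. This takes expected time at most $(1+\log z)/(0.4z)\le5h/z$. The whole construction therefore ends within time $40h/z$ with probability at least $3/4$.

In that time, the number of comparisons within $F$ involving a given item is stochastically at most Poisson$(80\Lambda h^2)$. It exceeds $H$ for some item with probability at most $w2^{-H}\le1/4$. So with probability at least $1/2$, the construction ends in time and no item has more than $H$ such comparisons.

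On this event, induction on $m$ using \eqref{eq:depth} shows that each member of $S_m$ has depth at least $\gamma\kappa^{(H+1)m}$, from the moment it joins to the end of the period. Hence every $i\in F_h$ ends with $x_i\le b-\eta\le a\le A_v$. Also $x_i\le0\le A_v$ for $i<l$. Thus $(l+z-1,v)$ is separated.

The four steps take time at most $Ch^3/d+40h/z\le Ch^5/d$, and all succeed with probability at least $ch^{-6}$.
\end{proof}

We now apply the lemma at successively smaller scales. The resulting bound does not depend on $n$.

\begin{proposition}\label{prop:sep}
If $d\ge d_0$ and $z(d)\ge z_0$, then for every integer $i_0$,
\[
\PP\big((i_0,i_0+5d)\text{ is not separated at time }t\big)\le2\exp\Big(-\frac{c\,td}{\log^{15}d}\Big).
\]
\end{proposition}

\begin{proof}
Let $\mathcal S_d$ be the property that $(i,i+5d)$ is separated for all integers $i$ with $|i-i_0|\le10d$. It holds automatically when $5d\ge n$. We bound the time to pass from $\mathcal S_{2d}$ to $\mathcal S_d$.

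For each such $i$, the interval $[i,i+5d]$ contains $[u-d,u+3d]$ for a multiple $u$ of $d$ in $[i_0-9d,i_0+12d]$. There are at most $22$ of these multiples. Fix one and put $v=u+2d$. By $\mathcal S_{2d}$, the pairs $(u-8d,v)$ and $(u,u+10d)$ are separated, so the window of $(u,v)$ has at most $18d$ items.

Apply Lemma~\ref{lem:round} repeatedly until $(u-d,v+d)$ is separated. Each success separates $(u,v)$ or removes at least $z$ items from its window, so at most $18d/z\le Ch^4$ successes are needed. The expected time is at most $Ch^4\cdot h^6\cdot h^5/d$.

Summing over $u$ and over scales, the expected time to reach $\mathcal S_d$ from any state is at most
\[
C\sum_{m\ge0}\frac{\log^{15}(2^md)}{2^md}\le\frac{C\log^{15}d}{d}.
\]
By Markov's inequality, each period of twice this length ends with $\mathcal S_d$ holding with conditional probability at least $1/2$. The bound follows.
\end{proof}

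\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The number of comparisons by time $pT$ is Poisson$(T)$ and is independent of the sequence of pairs. It is at most $T$ with probability at least $1/2$. Since separation is permanent, every pair $(u,v)$ satisfies
\begin{equation}\label{eq:depoisson}
\PP(\text{not separated in }x^T)\le2\,\PP(\text{not separated at time }pT).
\end{equation}
Apply this and Proposition~\ref{prop:sep}, with $d=\lfloor k/5\rfloor$, to $(i-k,i)$ and $(i,i+k)$. Once both are separated, item $i$ lies in no inversion of length at least $k$. If there are no ties, it is then within $k$ positions of its true rank.
\end{proof}

\subsection{Exact Recovery}
From here to the end of the section, $\omega\in(1,2)$ and the pairs have independent Poisson clocks with rates in $[1,\Lambda]$. A \emph{block} is an interval between two settled cuts. Its items form no inversion with outside items, so it evolves on its own. We need two facts about short intervals.

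\begin{lemma}\label{lem:sequence}
The scores of any interval of $s$ items can be sorted by at most $\binom s2$ comparisons within that interval.
\end{lemma}

\begin{proof}
List the items by increasing score, breaking ties by index. If the list is not the true order, some $j$ immediately precedes some $i<j$, and then $x_j<x_i$. Since $\frac12<\theta<1$, comparing them gives $x_j<x_i'<x_j'<x_i$. This transposes $i$ and $j$ in the list and changes nothing else, so it removes exactly one inversion.
\end{proof}

\begin{lemma}\label{lem:block}
The time to sort a block of at most $s$ items is stochastically at most a sum of $\lceil9s^4/(\omega-1)\rceil$ independent exponential variables of mean $1$.
\end{lemma}

\begin{proof}
At each moment we designate one pair, as a function of the past. Given the past, the wait for the next designated comparison is stochastically at most exponential with mean $1$. At most $s-1$ cuts must be settled. It thus suffices to show that a block of $s'\in[2,s]$ items with no settled internal cut acquires one within $2+8s^3/(\omega-1)$ such waits.

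Label its items $1,\dots,s'$, and translate so that their scores sum to zero. All statements below refer to this block, before an internal cut is settled. In particular, item $1$ does not have the minimum score, and item $s'$ does not have the maximum.

If $\max x+\min x\le0$, designate item $1$ and an item of minimum score. Otherwise designate item $s'$ and an item of maximum score. By symmetry, assume the first case holds when the designated comparison occurs. Let $\rho>0$ be the range $\max x-\min x$ just before it. Afterwards,
\[
x_1\le(1-\theta)\max x+\theta\min x\le-(\theta-\tfrac12)\rho .
\]
The score $x_1$ never increases and the maximum is nonnegative. So from now on the range stays in $[(\theta-\frac12)\rho,\rho]$.

Now designate an inversion with the largest score difference. This difference is at least $(\theta-\frac12)\rho/s$. Indeed, the ordered list of scores has a gap at least this large. If no inversion crossed that gap, the items below it would form an initial segment, and a cut would be settled.

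The quantity $V=\sum_iix_i$ never decreases, and $|V|\le s^2\rho$. A designated comparison raises it by $\theta(j-i)(x_i-x_j)\ge(\omega-1)\rho/(4s)$. So there are at most $8s^3/(\omega-1)$ further designated comparisons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We show that every cut $u$ satisfies
\begin{equation}\label{eq:cut}
\PP(u\text{ is not settled at time }t)\le C(1+t)^Ce^{-t}.
\end{equation}
By Proposition~\ref{prop:sep}, there is a constant $s$ such that any given pair $(i,i+s)$ is separated at time $t$, except with probability $2e^{-3t}$. Put $L=\binom{2s+1}2$ and $q=e^{-\Lambda(4s+1)^2}/L!$, and choose an integer $R$ with $(1-q)^R\le e^{-3}$. Let $\sigma_1$ be the time until $(i,i+s)$ is separated for all $|i-u|\le(5R+2)s$. Then $\PP(\sigma_1>t)\le Ce^{-3t}$.

After time $\sigma_1$, consider the cuts $m=u\pm5s,\dots,u\pm5Rs$. Those outside $[1,n-1]$ are settled by convention. For the others let
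\[
J_m=[m-s,m+s]\cap[n],\qquad J_m^+=[m-2s,m+2s]\cap[n].
\]
Every inversion across the cut $m$ lies within $J_m$, and no item of $J_m$ forms an inversion with an item outside $J_m^+$.

At the start of a unit of time, Lemma~\ref{lem:sequence} provides a sequence of at most $L$ comparisons that sorts $J_m$. With probability at least $q$, the comparisons within $J_m^+$ during that unit are exactly this sequence, and then $m$ is settled. The sets $J_m^+$ are disjoint, so these events are conditionally independent. Let $\sigma_2$ be the additional time until one of these cuts is settled on each side of $u$. Given the past up to $\sigma_1$, we have $\PP(\sigma_2>t)\le2e^{-3\lfloor t\rfloor}$. Consequently $\E e^{\sigma_1+\sigma_2}\le C$.

The cut $u$ now lies inside a block of at most $10Rs$ items. Let $\sigma_3$ be the time to sort this block. By Lemma~\ref{lem:block} there is a constant $K$ such that, given the past, $\PP(\sigma_3>\xi)\le(1+\xi_+)^Ke^{-\xi}$ for all real $\xi$. Hence
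\[
\PP(\sigma_1+\sigma_2+\sigma_3>t)\le(1+t)^Ke^{-t}\,\E e^{\sigma_1+\sigma_2},
\]
which proves \eqref{eq:cut}.

The tail bound for $\tau$ follows from \eqref{eq:depoisson} and a union bound over the cuts. Its sum over $T\ge(\log n+K\log\log n)/p$ is at most $C/p$, which gives the bound on $\E\tau$.
\end{proof}

The same estimates bound the Kendall tau error and the total number of mistakes.

\begin{corollary}\label{cor}
Let the sampling be uniform and $n\ge3$. For $\omega\in(0,2)$, the expected number of inversions of $x^T$ is at most $Cn+C(n^3/T)\log^{15}n$. For $\omega\in(1,2)$, the expected number of iterations that change the iterate is at most $Cn\log^{16}n$.
\end{corollary}

\begin{proof}
For the first claim, sum Theorem~\ref{thm:approx} over the pairs $(i,i+k)$ with $k\ge k_0$. For the second, the expected number of updates on $(i,i+k)$ is at most the expected time until this pair is separated. By Proposition~\ref{prop:sep} for $k\ge k_0$, and by \eqref{eq:cut} for $k<k_0$, that time is at most $Ck^{-1}\log^{15}(2k)$. Sum over $i$ and $k$.
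\end{proof}

\section{Partial and Non-Redundant Data}\label{sec:partial}

We turn to two regimes raised in \cite{JKNS}. With \emph{partial data}, a uniformly random set of $M$ pairs is fixed, and each comparison is drawn uniformly from it. With \emph{non-redundant data}, the pairs arrive in uniformly random order without repetition, and we put $M=N$.

\begin{theorem}\label{thm:partial}
Let $\omega\in(0,2)$, $x^0\in\mathbb R^n$ and $1\le T\le M$. In either regime, with probability at least $1-C/n$, no iterate from $x^T$ onwards has an inversion longer than $C(N/T)\log^{16}n$.
\end{theorem}

In particular, from a generic start, a fraction $q$ of the pairs suffices to place every item within $O(q^{-1}\log^{16}n)$ positions of its true rank.

\begin{proof}
Let $d=\lceil C_2(N/T)\log^{16}n\rceil$ with $C_2$ large. We may assume $5d\le n$, so that $n$ is large and $T\ge n$. Put $T'=\lfloor T/100\rfloor$ and $z_0=\lceil50(N/T)\log_2n\rceil$. Then $d\ge d_0$ and $z(d)\ge z_0$.

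Let comparisons arrive at total rate $2N$, and suppose that $m\le T'$ distinct pairs have been seen. Given the past comparisons, an unseen pair has rate $2N(M-m)/(M(N-m))$ in the first regime and $2N/(N-m)$ in the second. Both lie in $[1,3]$. A seen pair has rate at most $2N/T$. So \eqref{eq:regular} holds with $\Lambda=4$, provided at most $|I|T/(10N)$ seen pairs join $i$ to $I$.

The first $T'$ comparisons lie in a uniformly random set of $T'$ pairs. The number of these joining $i$ to $I$ is hypergeometric, with mean at most $|I|T/(100N)$. For $|I|\ge z_0$, the Chernoff bound shows that it exceeds $|I|T/(10N)$ with probability at most $2^{-|I|T/(10N)}\le n^{-5}$. Thus the rates are regular above $z_0$ throughout the first $T'$ comparisons, except with probability $n^{-2}$.

Reset all rates to $1$ if regularity ever fails, and apply Proposition~\ref{prop:sep} to this modified process at time $T'/(4N)$. For $C_2$ large, all pairs $(i,i+5d)$ are then separated, except with probability $2/n$. The number of comparisons made by that time exceeds $T'$ with probability at most $e^{-cT'}\le C/n$. Outside these three exceptional events, all pairs $(i,i+5d)$ are separated in $x^{T'}$, and hence in every later iterate.
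\end{proof}

\section{The Role of Relaxation, Slack and Randomness}\label{sec:role}

\subsection{The Second-Order Term}
The following example shows that the form of Theorem~\ref{thm:exact} is sharp. It also shows that comparisons implied by transitivity can be essential to the method.

\begin{proposition}
Let $1<\omega\le8-4\sqrt3$ and let $3$ divide $n$. There is a nonempty open set of initial iterates for which $\E\tau=N(\log n+\log\log n+O(1))$ under uniform sampling. From the same iterates, the method never terminates if only neighbouring pairs are compared.
\end{proposition}

\begin{proof}
Start with three items, as in \cite{MY}. Suppose one of $x_1-x_2$ and $x_2-x_3$ equals $g>0$ and the other equals $-\rho g$, with $0<\rho<\theta/2$. Comparing the inverted neighbours turns these differences into $-(\omega-1)g$ and $(\theta-\rho)g$. The assumption on $\omega$ gives $4(\omega-1)\le\theta^2$, so the new ratio $(\omega-1)/(\theta-\rho)$ again lies in $(0,\theta/2)$. Thus neighbour comparisons never sort the triple.

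In these states $x_1>x_3$, and $x_2$ lies outside $[x_3,x_1]$. The comparison $(1,3)$ therefore leaves exactly one inversion, and the next comparison of that pair sorts the triple. With clocks of rate $1$, the sorting time has tail $(1+t)e^{-t}$.

Now place $n/3$ such triples in disjoint increasing ranges of scores. They evolve independently, and the largest of their sorting times has mean $\log n+\log\log n+O(1)$.
\end{proof}

The condition $\omega>1$ in Theorem~\ref{thm:exact} is also needed for exact recovery. If the only inversion is a neighbouring pair, each update multiplies its difference by $1-\omega$. The inversion persists for $\omega<1$, and becomes a tie for $\omega=1$.

\subsection{Slack}
The slack version in \cite{JKNS} stops changing when $x_i-x_j\le-\varepsilon$ for all $i<j$. Any such vector has $\|x\|^2\ge\varepsilon^2(n^3-n)/12$. An update preserves $x_i+x_j$ and sets $x_j-x_i=\varepsilon$, so it raises $\|x\|^2$ by at most $\varepsilon^2/2$. Starting from $\|x^0\|\le\varepsilon$, that version therefore needs $\Omega(n^3)$ updates to terminate, in any order. The relaxed version needs $O(n\log^{16}n)$ in expectation, by Corollary~\ref{cor}.

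\subsection{Randomness}
Replace the random update in Algorithm~\ref{alg} by its average over all pairs. This is full gradient descent with the same step size. If $x$ is strictly decreasing with mean $\bar x$, one step multiplies every $x_i-\bar x$ by $1-\omega/(n-1)$, which lies in $(0,1)$ for $n\ge3$. The loss tends to zero geometrically, while the ranking stays exactly reversed. From the same start, SGD removes all long inversions by Theorem~\ref{thm:approx}, for any fixed step size $\theta\in(0,1)$.

\section{Conclusion}

With any fixed over-relaxation, the randomized Kaczmarz method recovers a ranking from consistent random comparisons as early as any algorithm can, to leading order, while storing only $n$ scores. Our analysis assumes exact arithmetic. Its constants are large and depend on $\omega$, and we have not optimized the logarithmic exponents. It does not cover flipped comparisons, under which separation is no longer permanent. A guarantee of similar strength for the CautiousRank method of \cite{JKNS} remains open.

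\end{document}
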